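\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{times}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathbf{E}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Xcal}{\mathcal{X}}
\newcommand{\Ccal}{\mathcal{C}}
\newcommand{\Rcal}{\mathcal{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\nbr}[1]{\left\|#1\right\|}

\title{Hash or Prune: The Limits of Multitask Learning in Sublinear Memory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent{\bf Keywords}: feature hashing, multitask learning, memory lower bounds, linear sketches, classifier personalization

\begin{abstract}
Feature hashing lets many tasks share one small table. We ask whether any other use of the memory does better. We consider $k$ independent tasks from a fixed finite problem. Their examples arrive in rounds, and within a task they are either i.i.d.\ given a hidden type or have a joint law of full support. A learner is any algorithm with a bounded number of passes, $W$ bits of working memory and a final model of $M$ bits, where $1\ll M\ll W\ll k$. Suppose that sums of per-example features help to choose among rules that tie on the whole population, as they do in every nontrivial balanced classification problem. We prove that the largest possible gain from personalization is then $(\Gamma+o(1))\sqrt{2M\ln 2/k}$ for an explicit $\Gamma>0$. A one-pass hashed table attains this, constant included. In all remaining cases it is optimal, up to a constant factor, to store a few tasks and ignore the rest.
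\end{abstract}

\section{Introduction}
\label{sec:intro}

Feature hashing keeps the parameters of many predictors in a single table $w$. In its simplest multitask form, an example $x$ of task $u$ triggers the update
\begin{equation}
\label{eq:update}
w_{h(u)}\leftarrow w_{h(u)}+\xi(u)\,a(x),
\end{equation}
where $h$ selects a cell, $\xi$ selects a sign and $a$ is a fixed feature. No keys are stored, and tasks that collide are added together.

\citet{W09} proposed hashing as a method for multitask learning. They bounded the effect of collisions on a linear predictor and used one table to personalize a spam filter for more than $400{,}000$ users. They also argued that hashing is preferable to pruning, that is, to discarding whatever does not fit. The distortion caused by hashing has since been determined up to constants \citep{FKL18,Jag19}.

These bounds compare a hashed predictor with its unhashed version. Someone with a fixed memory budget needs a different comparison, namely with every other algorithm that fits the budget. Update~\eqref{eq:update} looks like a weak contender, since it treats each example in isolation and never consults what has been learned. A general learner could fit nonlinear models, encode many tasks jointly, cancel interference, or read the data several times.

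We carry out this comparison when the tasks far outnumber the bits of memory. To leading order, none of these freedoms helps. If sums of per-example features help to choose among the rules that are best for the population as a whole, then hashing is asymptotically optimal among all learners, with the exact constant. Otherwise pruning is optimal up to a constant factor. To our knowledge, no previous result compares hashing with arbitrary learners across general learning problems.

Our tasks are independent draws from a fixed finite problem, and their examples are interleaved in rounds. With $o(1)$ bits per task, the gain per task necessarily tends to zero. What is at stake is the total gain over all $k$ tasks from a model of $M$ bits, which is of order $\sqrt{Mk}$ when hashing applies and of smaller order otherwise. We make no optimality claim for learners with many bits per task.

The paper contains four results. 1.~Section~\ref{sec:multiple} shows that a table with multiple hashing achieves an explicit gain. 2.~Sections~\ref{sec:concentration} and~\ref{sec:orthogonality} give a matching bound for all learners, by showing that sublinear memory extracts almost nothing from interactions between the examples of a task. 3.~Section~\ref{sec:explicit} gives bounds for finite $k$ with explicit constants, for conditionally i.i.d.\ examples and tied rules. 4.~Section~\ref{sec:applications} shows that, given enough examples, the worst-case coefficient of a concept class is its margin up to a factor $\sqrt\pi$.

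\section{Learners and Hash Tables}
\label{sec:model}

We first describe a single task.

\begin{definition}
\label{def:problem}
A \emph{problem} consists of a joint law for a hidden \emph{type} $\theta$ and a \emph{history} $X=(X_1,\dots,X_n)\in\Xcal^n$, a set $\Ccal$ of \emph{rules}, and payoffs $f_c(\theta)\in[-1,1]$ for $c\in\Ccal$. All sets are finite. We assume throughout that at least one of the following holds:
\begin{itemize}
\item[(I)] given $\theta$, the examples $X_t$ are i.i.d.\ with some law $P_\theta$;
\item[(II)] every history in $\Xcal^n$ has positive probability.
\end{itemize}
\end{definition}

Condition (I) is the usual statistical setting and allows noiseless labels. Condition (II) allows arbitrary dependence over time, such as drifting preferences. A blank symbol in $\Xcal$ can represent a round without feedback.

Our running example is \emph{balanced classification}. Here (I) holds and an example is a pair $(Z,Y)$ with $Y\in\{\pm1\}$. The rules are all maps from inputs to $\{\pm1\}$, and $f_c(\theta)=\E[Yc(Z)\mid\theta]$ is one minus twice the error rate. Balanced means that $\E[Y\mid Z]=0$ once the type is averaged out, so that the labels are a matter of individual taste.

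Now let $(\theta_u,X_u)$, $u=1,\dots,k$, be independent tasks from the problem. \emph{Round} $t$ consists of the examples $X_{1,t},\dots,X_{k,t}$.

\begin{definition}
\label{def:learner}
A \emph{learner} makes $p$ passes over rounds $1,\dots,n$ and keeps $W$ bits after each round. From its final memory it computes a \emph{model} $S\in\{0,1\}^M$, where $1\le M\le W$. Task $u$ then receives a rule $c_u=c_{u,S}$. The \emph{gain} of the learner is
\[
\alpha=\frac1k\sum_{u=1}^k\E f_{c_u}(\theta_u)-\max_{c\in\Ccal}\E f_c(\theta).
\]
We write $\alpha^*$ for the largest gain achievable with parameters $k,M,W,p$.
\end{definition}

Thus $\alpha$ is the improvement over the best global rule. The learner knows the problem. Computation within a round is unrestricted, and random bits, including hash functions, are free and remain available at prediction time.

Let $\Ccal_0$ be the set of rules that maximize $\E f_c$, and put $\tilde f_c=f_c-\E f_c$. Call a function of the history \emph{additive} if it has the form $\sum_t a_t(X_t)$. Norms are $L^2$ norms under the law of one task.

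\begin{definition}
\label{def:gamma}
Let $L_c(X)=\sum_t a_{c,t}(X_t)$ be the orthogonal projection of $\tilde f_c(\theta)$ onto the additive functions, written with summands of mean zero. Let $\Gamma$ be the radius of the smallest ball containing $\{L_c:c\in\Ccal_0\}$. Let $\Gamma_*$ be the corresponding radius for $\{\E[\tilde f_c\mid X]:c\in\Ccal_0\}$.
\end{definition}

Projection contracts distances, so $\Gamma\le\Gamma_*$. The center of a smallest enclosing ball is a convex combination of the points on its boundary. Hence there is a distribution $\nu$ on $\Ccal_0$ such that
\begin{equation}
\label{eq:center}
L_0:=\E_{c\sim\nu}L_c\quad\text{satisfies}\quad \nbr{L_c-L_0}\le\Gamma\ \text{ on }\Ccal_0,\ \text{ with equality on the support of }\nu .
\end{equation}
In balanced classification $\Ccal_0=\Ccal$, $L_0=0$ and $\Gamma=\max_c\nbr{L_c}$, and $\nu$ is uniform on $\pm c^*$ for a maximizer $c^*$.

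Under (I) the projection solves a linear system. Write $(Ta)(\theta)=\sum_xP_\theta(x)a(x)$, so that $(T^*f)(x)=\E[f(\theta)\mid X_1=x]$. By symmetry we may take $a_{c,t}=a_c$ for all $t$. The condition $\E[\tilde f_c-L_c\mid X_1]=0$ then reads
\begin{equation}
\label{eq:normal}
a_c+(n-1)T^*Ta_c=T^*\tilde f_c,\qquad\text{whence}\qquad
\nbr{L_c}^2=\sum_j\frac{n\lambda_j}{1+(n-1)\lambda_j}\,\langle\tilde f_c,e_j\rangle^2 .
\end{equation}
Here $(e_j)$ is an orthonormal eigenbasis of $TT^*$ with eigenvalues $\lambda_j$.

\begin{definition}
\label{def:two}
A \emph{hashed learner} uses $\lfloor M/b\rfloor$ blocks of $2^b$ cells. A map $h$ spreads the tasks evenly over the blocks. A second hash function draws independent rules $c(u,j)\sim\nu$ for $j=1,\dots,2^b$. An example $x$ of task $u$ in round $t$ causes
\[
w_{h(u),j}\leftarrow w_{h(u),j}+a_{c(u,j),t}(x)\qquad\text{for all }j .
\]
The model records the index $j_i$ of the largest cell in each block $i$, and task $u$ receives the rule $c(u,j_{h(u)})$.

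A \emph{pruning learner} stores the complete histories of a fixed set of $O(W)$ tasks, computes its model from them, and gives every other task a fixed rule from $\Ccal_0$.
\end{definition}

In balanced classification $c(u,j)=\xi(u,j)c^*$ for random signs $\xi(u,j)$. The hashed learner is then update~\eqref{eq:update} applied to $2^b$ copies of one feature, a form of the multiple hashing of \citet{W09}.

\section{Analysis}
\label{sec:analysis}

This section proves that one of the two learners of Definition~\ref{def:two} is always optimal up to a constant factor. Fix $c_0\in\Ccal_0$ and define
\[
G_c=\E[f_c-f_{c_0}\mid X],\qquad \rho_*=\sup\{\rho\ge0:\ \E e^{\rho G_c}\le1\text{ for all }c\in\Ccal\}.
\]

\begin{theorem}
\label{th:main}
Fix a problem and the number of passes. Let $k\to\infty$ with $M\to\infty$, $M=o(W)$ and $W=o(k)$.
\begin{enumerate}
\item[(a)] If $\Gamma>0$, then
\[
\alpha^*=(1+o(1))\,\Gamma\sqrt{\frac{2M\ln2}{k}} .
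\]
For every $\eta>0$, a one-pass hashed learner with $O_\eta(M)$ bits of working memory has gain at least $(1-\eta)\alpha^*$ for large $k$. Pruning learners have gain $o(\alpha^*)$.
\item[(b)] If $\Gamma=0<\Gamma_*$, then $\alpha^*=\Theta(\sqrt{MW}/k)$, and a pruning learner attains this order.
\item[(c)] If $\Gamma_*=0$, then $\rho_*\in(0,\infty]$ and $\alpha^*=(\ln2/\rho_*+o(1))M/k$, and pruning learners attain this value.
\end{enumerate}
\end{theorem}

The main step is the following bound. From here on, $C$ denotes a constant that depends only on the problem, and so may depend on $n$.

\begin{theorem}
\label{th:upper}
For all $k$, $p$ and $M\le W$,
\[
\alpha^*\le\Gamma\sqrt{\frac{2M\ln2}{k}}+C\,\frac{\sqrt{pMW}}{k}.
\]
\end{theorem}

The second term is $O(\sqrt{pW/k})$ relative to the first when $\Gamma>0$. Part (a) therefore remains true for a growing number of passes, provided that $pW=o(k)$. By part (b), the dependence of this term on $M$, $W$ and $k$ cannot be improved.

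The formula in part (a) and the claim about hashing follow from Theorem~\ref{th:upper} and Lemma~\ref{lem:hash} below. Parts (b) and (c) and the claim about pruning are proved in Appendix~\ref{app:prune}.

\subsection{The Gain of Multiple Hashing}
\label{sec:multiple}

Let $E_b$ be the expected maximum of $2^b$ independent standard Gaussians. Recall that $E_b/\sqrt b\to\sqrt{2\ln2}$.

\begin{lemma}
\label{lem:hash}
Fix $b$ and $\eta>0$, and let $M\to\infty$ with $M=o(k)$. With a bounded number of bits per cell, the hashed learner has gain at least
$(\Gamma E_b/\sqrt b-\eta-o(1))\sqrt{M/k}$.
\end{lemma}

\begin{proof}
Put $g=\lfloor k/\lfloor M/b\rfloor\rfloor$ tasks in each block, so that $g\to\infty$. The $o(k)$ tasks left over receive $c_0$. For one block define
\[
F_j=\frac1{\sqrt g}\sum_u\tilde f_{c(u,j)}(\theta_u),\qquad
I_{jt}=\frac1{\sqrt g}\sum_u a_{c(u,j),t}(X_{u,t}),\qquad I_j=\sum_tI_{jt}.
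\]
In round $t$ we add $q(I_{jt})$ to cell $j$. Here $q$ rounds to the nearest multiple of $\epsilon$ and clips to $[-1/\epsilon,1/\epsilon]$, with $1/\epsilon$ an integer. A cell then needs $O(\log(n/\epsilon))$ bits. If $\hat\jmath$ is the index of the largest cell, the block contributes $\sqrt g\,\E F_{\hat\jmath}$ to $k\alpha$.

The vector $(F_j,I_{jt})_{j,t}$ is a normalized sum of bounded, centered, i.i.d.\ vectors, so it has a Gaussian limit. The index $\hat\jmath$ is locally constant at almost every point of the limit law, and the $F_j$ have bounded second moments. Hence $\E F_{\hat\jmath}$ converges to its value in the limit, where we now work.

By the definition of $L_c$, the difference $F_j-I_j$ is uncorrelated with every $I_{j't}$, and so is independent of them. Thus $\E F_{\hat\jmath}=\E I_{\hat\jmath}$. By~\eqref{eq:center},
\[
\mathrm{Cov}(I_j,I_{j'})=\nbr{L_0}^2+\Gamma^2\one[j=j'],
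\]
so $\E\max_jI_j=\Gamma E_b$. Finally,
\[
I_{\hat\jmath}\ge\max_jI_j-2\sum_{j,t}|q(I_{jt})-I_{jt}|,
\]
and the subtracted term has mean at most $\eta$ for small $\epsilon$. The claim follows because $\lfloor M/b\rfloor\sqrt g/k\sim\sqrt{M/(bk)}$.
\end{proof}

In balanced classification the same proof covers the plain update~\eqref{eq:update} with $M$ cells, of which only the signs are kept. The coefficient $E_b/\sqrt b$ becomes $\sqrt{2/\pi}$, which is already about $68\%$ of the optimum.

\subsection{Concentration of the Additive Part}
\label{sec:concentration}

We turn to Theorem~\ref{th:upper}. The gain is an average over the learner's random bits, so we may fix them and assume that the learner is deterministic. With $d_c=\E f_{c_0}-\E f_c\ge0$ we have
\begin{equation}
\label{eq:split}
k\alpha=\sum_u\E[L_{c_u}(X_u)-d_{c_u}]+\Rcal,\qquad
\Rcal:=\sum_u\E[\tilde f_{c_u}(\theta_u)-L_{c_u}(X_u)].
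\end{equation}
We use one standard fact repeatedly. If $\rho>0$ and $\E e^{\rho Z_s}\le e^A$ for each $s\in\{0,1\}^M$, then for any random index $S$,
\begin{equation}
\label{eq:max}
\E Z_S\le\frac1\rho\,\E\ln\sum_se^{\rho Z_s}\le\frac{M\ln2+A}{\rho}.
\end{equation}

\begin{lemma}
\label{lem:additive}
For any amount of working memory, the first sum in~\eqref{eq:split} is at most $\Gamma\sqrt{2Mk\ln2}+CM$.
\end{lemma}

\begin{proof}
Since $\E L_0=0$, the sum equals $\E Z_S$ for $Z_s=\sum_u\big((L_{c_{u,s}}-L_0)(X_u)-d_{c_{u,s}}\big)$. Let $B\ge1$ bound every $|L_c-L_0|$. For $\rho\le1/B$, the inequality $e^x\le1+x+x^2/2+|x|^3$ on $[-1,1]$ gives
\[
\ln\E e^{\rho(L_c-L_0-d_c)}\le(\rho^2/2+B\rho^3)\nbr{L_c-L_0}^2-\rho d_c .
\]
There is a $\rho_0\in(0,1/B]$ such that this is nonpositive for all $c\notin\Ccal_0$ and $\rho\le\rho_0$. For such $\rho$, independence of the tasks and~\eqref{eq:max} give
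\[
\E Z_S\le\frac{M\ln2}\rho+k\Gamma^2(\rho/2+B\rho^2).
\]
If $k\Gamma^2\rho_0^2\ge2M\ln2$, choose $\rho$ with $k\Gamma^2\rho^2=2M\ln2$. The bound becomes $\Gamma\sqrt{2Mk\ln2}+2BM\ln2$. Otherwise choose $\rho=\rho_0$, and the bound is at most $CM$.
\end{proof}

\subsection{Approximate Orthogonality to Interactions}
\label{sec:orthogonality}

It remains to show that $\Rcal\le C\sqrt{pMW}$. This is where the working memory enters. The \emph{trace} $\omega$ of the learner is the list of its $np$ memory contents. It has $N=npW$ bits and determines $S$. Each value of $\omega$ imposes a separate condition on each round. Consequently, rounds that are independent remain independent when we condition on $\omega$.

Our tool is an inequality on the discrete cube, proved in Appendix~\ref{app:cube}. Divergences are in nats, and $\KL(P)$ is the divergence of $P$ from the uniform law.

\begin{lemma}
\label{lem:cube}
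There is an absolute constant $C_0$ such that for independent $U\sim P$ and $V\sim Q$ in $\{\pm1\}^k$ and $|\rho|\le1/8$,
\[
\ln\E\prod_u(1+\rho U_uV_u)\ \ge\ \rho\sum_u\E U_u\,\E V_u-C_0\rho^2\big(\KL(P)+\KL(Q)\big).
\]
\end{lemma}

The error is quadratic in $\rho$ and has no term proportional to $k$. This gives a bound, independent of the number of tasks, on the correlation of the model with products across rounds.

\begin{lemma}
\label{lem:product}
Run the learner on $kn$ independent examples with arbitrary laws, and fix $t$. For each task $u$ and each $s\in\{0,1\}^M$, let $U_{u,s}$ be a function of $(X_{u,1},\dots,X_{u,t-1})$ and let $V_{u,s}$ be a function of $X_{u,t}$. Suppose that all of them have mean zero and values in $[-1,1]$. Then, for an absolute constant $C_1$,
\[
\E\sum_uU_{u,S}V_{u,S}\le C_1\sqrt{MN}.
\]
\end{lemma}

\begin{proof}
Fix $s$. Using fresh randomness, replace each $U_{u,s}$ and $V_{u,s}$ by a random sign with that mean. The resulting $2k$ signs $U_u,V_u$ are independent and uniform, so $\E\prod_u(1+\rho U_uV_u)=1$.

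Given $\omega$, the vectors $U$ and $V$ are independent. The conditional law of the data has divergence $D(\omega)=\ln(1/\Pr[\omega])$ from its unconditional law. By data processing, the conditional laws of $U$ and $V$ have divergences from uniform that sum to at most $D(\omega)$. Put $Z_s=\sum_u\E[U_{u,s}\mid\omega]\,\E[V_{u,s}\mid\omega]$. Apply Lemma~\ref{lem:cube} given $\omega$, exponentiate, and average over $\omega$. This yields
\[
\E\exp\big(\rho Z_s-C_0\rho^2D\big)\le1\qquad(0<\rho\le1/8).
\]
We have $\E D\le N\ln2$. So~\eqref{eq:max}, applied to $Z_s-C_0\rho D$, gives $\E Z_S\le(M/\rho+C_0\rho N)\ln2$. Take $\rho=\frac18\sqrt{M/N}$. Since $\omega$ determines $S$, conditional independence shows that $\E Z_S$ is the quantity in the statement.
\end{proof}

The examples of a task are dependent, so Lemma~\ref{lem:product} does not apply directly. Under (I) we can restore independence by conditioning on all the types $\vec\theta=(\theta_1,\dots,\theta_k)$. The residual $\tilde f_c-L_c$, however, is orthogonal to additive functions only when the type is averaged out. We connect different types through the constant histories $(x,\dots,x)$. Such a history is possible under every type that can produce $x$, and the learner responds to it in the same way under all of them.

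For $x$ in the support of $P_{\theta_u}$ define
\[
\Lambda_{u,t}(x)=\frac{\Pr[X_{u,t}=x\mid\omega,\vec\theta\,]}{P_{\theta_u}(x)},\qquad
\Delta_u(x)=\prod_t\Lambda_{u,t}(x)-1-\sum_t\big(\Lambda_{u,t}(x)-1\big).
\]
Also let $\kappa_c(\theta,x)=\tilde f_c(\theta)-(n-1)(Ta_c)(\theta)-a_c(x)$. Equation~\eqref{eq:normal} says that $\E[\kappa_c(\theta,X_1)\mid X_1]=0$.

\begin{lemma}
\label{lem:glue}
Under (I),
\[
\Rcal=-\E\sum_u\sum_xP_{\theta_u}(x)\,\kappa_{c_u}(\theta_u,x)\,\Delta_u(x).
\]
\end{lemma}

\begin{proof}
Fix $u$ and drop it from $\Lambda_{u,t}$. Since $\sum_xP_{\theta_u}(x)\Lambda_t(x)=1$, expanding $\kappa$ gives
\begin{align*}
\sum_xP_{\theta_u}(x)\kappa_{c_u}(\theta_u,x)\Big[1+\sum_t(\Lambda_t(x)-1)\Big]
&=\tilde f_{c_u}(\theta_u)-\sum_t\E[a_{c_u}(X_{u,t})\mid\omega,\vec\theta\,]\\
&=\E[\tilde f_{c_u}(\theta_u)-L_{c_u}(X_u)\mid\omega,\vec\theta\,].
\end{align*}
It therefore suffices to show that
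\begin{equation}
\label{eq:diag}
\E\sum_xP_{\theta_u}(x)\kappa_{c_u}(\theta_u,x)\prod_t\Lambda_t(x)=0 .
\end{equation}
Condition on the types of the other tasks. Fix a value $\omega_0$ of the trace, which also fixes $c=c_u$. Let $F(x_1,\dots,x_n)$ be the probability of $\omega_0$ when task $u$ has history $(x_1,\dots,x_n)$. This function does not depend on $\theta_u$. Bayes' rule and the conditional independence of the rounds give, for $x$ in the support of $P_\theta$,
\[
\Pr[\omega_0\mid\theta_u=\theta]\prod_t\Lambda_t(x)=F(x,\dots,x).
\]
If the probability on the left is zero, then so is the right side. The contribution of $\omega_0$ to~\eqref{eq:diag} is thus
\[
\sum_xF(x,\dots,x)\sum_\theta\Pr[\theta]\,P_\theta(x)\,\kappa_c(\theta,x),
\]
and each inner sum vanishes by~\eqref{eq:normal}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:upper}]
Assume (I). Case (II) is treated in Appendix~\ref{app:dependent}. Telescoping the product gives
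\[
\Delta_u(x)=\sum_{t=2}^n\Big(\prod_{t'<t}\Lambda_{u,t'}(x)-1\Big)\big(\Lambda_{u,t}(x)-1\big).
\]
Condition on $\vec\theta$, and fix $x$ and $t$. For tasks with $P_{\theta_u}(x)>0$ put
\[
U_{u,s}=-\kappa_{c_{u,s}}(\theta_u,x)\Big(\frac{\one[X_{u,1}=\dots=X_{u,t-1}=x]}{P_{\theta_u}(x)^{t-1}}-1\Big),\qquad
V_{u,s}=\one[X_{u,t}=x]-P_{\theta_u}(x),
\]
and set both to zero for the other tasks. These variables have mean zero and are bounded by a constant of the problem. By Lemma~\ref{lem:glue} and the conditional independence of the rounds, $\Rcal$ is the sum over $x$ and $t$ of $\E\sum_uU_{u,S}V_{u,S}$. After rescaling, Lemma~\ref{lem:product} bounds each of these at most $n|\Xcal|$ terms by $C\sqrt{MN}$. Combining this with~\eqref{eq:split}, Lemma~\ref{lem:additive} and $M\le W$ proves the theorem.
\end{proof}

\subsection{Explicit Bounds}
\label{sec:explicit}

The constant in Theorem~\ref{th:upper} can be exponential in $n$. When $W$ is comparable to $M$, the following version is more useful. Let $P$ be the law of a single example with the type averaged out, and put $\chi^2=\max_\theta\sum_x(P_\theta(x)-P(x))^2/P(x)$. The proof is in Appendix~\ref{app:explicit}.

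\begin{theorem}
\label{th:explicit}
Assume (I) and $\Ccal_0=\Ccal$. Then
\[
\alpha^*\le\Gamma\sqrt{\frac{2M\ln2}k}+\frac{5(2+\chi\sqrt n)\,n^2pW}{k}.
\]
Suppose further that the problem is one of balanced classification, that $M$ divides $k$, and that $\Gamma^2\ge M/k$. Then a one-pass learner that runs update~\eqref{eq:update} on $M$ cells of at most $4+\frac12\log_2n$ bits each, and keeps one bit per cell as its model, has gain at least $\frac{11}{24}\big(\Gamma\sqrt{M/k}-M/k\big)$.
\end{theorem}

\section{Applications}
\label{sec:applications}

Theorem~\ref{th:main} reduces a question about all learning algorithms to the computation of $\Gamma$ for one task. We do this in four settings.

\paragraph{Personalization}
Consider balanced classification, and let $c$ attain $\sigma^2=\max_c\E f_c^2$. The additive statistic $A=\frac1n\sum_tY_tc(Z_t)$ has $\E[f_cA]=\sigma^2$ and $\E A^2\le\sigma^2+1/n$. Hence
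\begin{equation}
\label{eq:sigma}
\frac{\sigma^2}{\sqrt{\sigma^2+1/n}}\le\Gamma\le\sigma .
\end{equation}
So $\Gamma>0$ unless the labels of every type are pure noise, and hashing is asymptotically optimal in every other balanced problem.

If all users have the same input distribution, then $\chi\le1$ whatever the size of the vocabulary. Theorem~\ref{th:explicit} then shows that no one-pass learner with the same memory has more than three times the gain of the plain table, once $k/M$ exceeds an absolute constant times $n^5\log^2(2n)/\Gamma^2$.

\paragraph{Large Margin Classes}
Let $\mathcal F$ be a class of $\pm1$-valued functions on a finite set, closed under negation. Its \emph{margin} $\gamma$ is the largest value of $\min_{f,z}f(z)\langle w_f,\phi(z)\rangle$ over unit vectors $\phi(z)$ and vectors $w_f$ of norm at most one. Call a balanced problem \emph{realizable} if each type labels its inputs by a member of $\mathcal F$. The input distributions may differ between types.

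\begin{corollary}
\label{cor:margin}
If $n\ge2/\gamma^2$, every realizable problem has $\Gamma\ge\gamma/\sqrt\pi$, and some realizable problem has $\Gamma\le\gamma$.
\end{corollary}

The proof is in Appendix~\ref{app:margin}. Definition~\ref{def:learner} mentions neither kernels nor linear predictors. Yet, in the regime of Theorem~\ref{th:main}, the worst-case gain for a class is $\Theta(\gamma\sqrt{M/k})$, so it is governed by the best kernel for that class.

\paragraph{Recommendation and Multiclass Estimation}
Suppose that each user has a uniformly random favorite $\theta$ among $q$ items. Each click goes to $\theta$ with probability $\tau>0$ and to a uniformly random item otherwise. Recommending $c$ pays $\one[c=\theta]$. All rules tie, $L_0=0$, and $TT^*$ multiplies centered functions by $\tau^2$. By~\eqref{eq:normal},
\[
\Gamma^2=\frac{q-1}{q^2}\cdot\frac{n\tau^2}{1+(n-1)\tau^2}.
\]
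The optimal learner hashes a candidate item for each user and cell, counts clicks on the candidates, and remembers the fullest cell of each block.

\paragraph{Parities}
Some restriction on the working memory is necessary. With $nk\lceil\log_2|\Xcal|\rceil$ bits a learner can store all histories, and the optimal coefficient rises from $\Gamma$ to $\Gamma_*$ (Appendix~\ref{app:prune}). The difference can be large. Let $Z$ be uniform on $\{0,1\}^d$, and let each type label it by a uniformly random signed parity. Then $\E f_c^2=2^{-d}$ for every $c$, and~\eqref{eq:normal} is solved by $a_c(z,y)=yc(z)/(2^d+n-1)$. Hence $\Gamma^2\le n4^{-d}$. On the other hand, $n=d+3$ inputs affinely span $\{0,1\}^d$ with probability at least $1/2$, and they then determine the type. So $\Gamma_*^2\ge2^{-d-1}$. The exponential benefit of Gaussian elimination is lost when the memory is $o(k)$.

\section{Related Work}

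{\bf\citet{W09}} introduced multitask hashing and bounded the interference between tasks. {\bf\citet{FKL18}} and {\bf\citet{Jag19}} determined the distortion of hashing with one and with several copies of each feature. These works analyze a given embedding and do not compare it with other learners.

{\bf\citet{LNW14}} showed that turnstile streaming algorithms can be replaced by linear sketches. Their reduction needs deletions and correctness on very long streams. Here linearity is forced by the scarcity of memory per task, on short random streams without deletions.

The case $n=1$ of Theorem~\ref{th:main} is classical low-rate source coding. For stored bits, the coefficients $\sqrt{2\ln2}$ and $\sqrt{2/\pi}$ are those of the random access codes of {\bf\citet{ANTV02}} and {\bf\citet{ALMO08}}. Keeping the best index in each block is also the device behind sparse regression codes \citep{VST14}. Equation~\eqref{eq:normal} is the optimal semilinear credibility equation of {\bf\citet{DV76}}. Our contribution is the converse for $n\ge2$, which shows that no learner with sublinear memory improves on this predictor to leading order.

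Take $n=2$, $M=1$, uniform signs as examples and $\theta=X_1X_2$. The argument of Lemma~\ref{lem:product} then recovers the Gap-Hamming lower bound of {\bf\citet{CR12}}, for which {\bf\citet{HLPS19}} gave an information-theoretic proof. We need an exponential moment bound, so that we can maximize over $2^M$ models, and we need to handle hidden types. Lemma~\ref{lem:cube} is a discrete relative of the correlation inequality of Chakrabarti and Regev and of the improved reverse hypercontractivity of \citet{NT24}. Its proof reveals the two vectors in opposite orders. A similar time reversal was used in Gaussian space by {\bf\citet{CFM24}}. Combining the product structure of a trace with Hellinger distance, as in Appendix~\ref{app:explicit}, goes back to \citet{BJKS04}.

Memory bounds for many independent streams have been proved for general functions by {\bf\citet{RS16}}, for coin problems by \citet{BGW20} and \citet{BGLWWZ24}, and for approximate counters by \citet{AHNY22}. {\bf\citet{BBS22}} prove memory lower bounds for natural learning problems. {\bf\citet{WWD26}} separate working memory from final model size in mean estimation. These results bound the order of the memory needed. They do not identify an optimal algorithm for every problem.

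\section{Conclusion}

For independent finite tasks that arrive in rounds and share sublinear memory, a single quantity decides how the memory should be used. If $\Gamma>0$, a one-pass hashed table is asymptotically optimal, and nonlinear training, joint coding and a bounded number of extra passes add nothing to leading order. If $\Gamma=0$, pruning is optimal up to a constant factor.

Three questions remain. We do not know the exact coefficient when $W=M$, where the precision of the cells must be paid for. We do not know how the coefficient moves from $\Gamma$ to $\Gamma_*$ when $W$ is proportional to $k$. Finally, our argument does not cover histories that satisfy neither (I) nor (II).

\appendix

\section{The Inequality on the Cube}
\label{app:cube}

\begin{proof}[Proof of Lemma~\ref{lem:cube}]
Reveal $U$ from left to right and $V$ from right to left. Put
\[
m_u=\E[U_u\mid U_{<u}],\qquad m'_u=\E[V_u\mid V_{>u}],\qquad A_u=U_u-m_u,\qquad B_u=V_u-m'_u .
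\]
Since $|A_uB_u|\le4$, the variable $R=\prod_u(1+\rho A_uB_u)$ is positive. We claim that every function $\varphi$ of $(U_{\le u},V_{\ge u})$ satisfies
\begin{equation}
\label{eq:local}
\E[R\varphi]=\E[(1+\rho A_uB_u)\varphi].
\end{equation}
Expand $R=\sum_{J\subseteq\{1,\dots,k\}}\rho^{|J|}\prod_{j\in J}A_jB_j$. Suppose that $j=\max J$ exceeds $u$, and condition on $V$ and $U_{<j}$. This fixes $\varphi$ and every factor except $A_j$, which has conditional mean zero. So the term vanishes. If $j=\min J$ is less than $u$, the same argument applies to $B_j$ after conditioning on $U$ and $V_{>j}$. Only $J=\emptyset$ and $J=\{u\}$ remain, which proves~\eqref{eq:local}. Taking $\varphi=1$ shows that $\E R=1$.

Jensen's inequality under the density $R$, followed by~\eqref{eq:local}, gives
\[
\ln\E\prod_u(1+\rho U_uV_u)\ge\sum_u\E\Big[R\ln\frac{1+\rho U_uV_u}{1+\rho A_uB_u}\Big]=\sum_u\E\,\Phi(m_u,m'_u,\rho),
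\]
where
\[
\Phi(m,m',\rho)=\sum_{x,y=\pm1}\frac{(1+mx)(1+m'y)}4\,\big(1+\rho(x-m)(y-m')\big)\ln\frac{1+\rho xy}{1+\rho(x-m)(y-m')} .
\]
The function $\Phi$ is smooth on a neighborhood of $[-1,1]^2\times[-\frac18,\frac18]$. It satisfies $\Phi(m,m',0)=0$ and $\partial_\rho\Phi(m,m',0)=mm'$. Moreover, $\Phi(0,0,\rho)=0$ and $\Phi(-m,-m',\rho)=\Phi(m,m',\rho)$. So for every $\rho$, both $\partial_\rho^2\Phi$ and its gradient in $(m,m')$ vanish at $m=m'=0$. By compactness, $|\partial^2_\rho\Phi|\le C_0(m^2+m'^2)$ for an absolute constant $C_0$. Taylor's theorem in $\rho$ yields
\[
\Phi(m,m',\rho)\ge\rho\,mm'-\tfrac12C_0\rho^2(m^2+m'^2).
\]
The variables $m_u$ and $m'_u$ are independent, so $\E[m_um'_u]=\E U_u\,\E V_u$. The chain rule and Pinsker's inequality give $\sum_u\E m_u^2\le2\KL(P)$ and $\sum_u\E m_u'^2\le2\KL(Q)$. Summing over $u$ completes the proof.
\end{proof}

\section{Dependent Examples}
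\label{app:dependent}

\begin{proof}[Proof of Theorem~\ref{th:upper} under (II)]
We must show that $\Rcal\le C\sqrt{MN}$. Put $r_c=\E[\tilde f_c\mid X]-L_c$. The model depends only on the histories and the tasks are independent, so $\Rcal=\sum_u\E r_{c_u}(X_u)$.

Let $\mu$ be the law of a history, let $\mu_0$ be uniform on $\Xcal^n$, and put $\delta=\min(\mu/\mu_0)>0$. Generate each history as follows. With probability $\delta$ call the task \emph{free} and draw from $\mu_0$. Otherwise draw from $(\mu-\delta\mu_0)/(1-\delta)$. Put $H_c=r_c\mu/(\delta\mu_0)$. The probability that $c_u=c$ given $X_u$ does not depend on whether $u$ is free. Therefore
\[
\Rcal=\E\sum_u\one[u\text{ is free}]\,H_{c_u}(X_u).
\]
The residual $r_c$ is orthogonal under $\mu$ to every function of a single example. Hence $\E_{\mu_0}[H_c\mid X_t]=0$ for all $t$. Let $H_{c,t}=\E_{\mu_0}[H_c\mid X_{\le t}]-\E_{\mu_0}[H_c\mid X_{<t}]$. Then $H_{c,1}=0$, and each $H_{c,t}$ sums to zero over its last argument. It follows that
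\[
H_c(X)=\sum_{t=2}^n\sum_{x\in\Xcal}H_{c,t}(X_{<t},x)\Big(\one[X_t=x]-\frac1{|\Xcal|}\Big).
\]
Both factors in each term are bounded and have mean zero under $\mu_0$. For the first factor, the mean is $\E_{\mu_0}[H_c\mid X_t=x]-\E_{\mu_0}H_c=0$.

Now condition on the set of free tasks and on the histories of all other tasks. The $kn$ examples are then independent. Apply Lemma~\ref{lem:product} to each pair $(t,x)$, after rescaling and with both factors set to zero for tasks that are not free. This gives $\Rcal\le C\sqrt{MN}$.
\end{proof}

\section{Pruning}
\label{app:prune}

\begin{proof}[Proof of the remaining claims of Theorem~\ref{th:main}]
A learner that stores the histories of $k'$ tasks can treat each history as a single example. For this one-round problem, $L_c=\E[\tilde f_c\mid X]$, the radius is $\Gamma_*$, and $\Rcal=0$. By Lemma~\ref{lem:additive} the total gain on the stored tasks is at most $\Gamma_*\sqrt{2Mk'\ln2}+CM$. By Lemma~\ref{lem:hash}, a total gain of $(\Gamma_*-o(1))\sqrt{2Mk'\ln2}$ is achievable when $M\to\infty$ and $M=o(k')$. With $k'=k$ this shows that the coefficient is $\Gamma_*$ when all histories fit in memory.

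With $k'=O(W)$, the upper bound shows that pruning has gain $O(\sqrt{MW}/k)=o(\sqrt{M/k})$. This completes (a). With $k'=\lfloor W/(n\lceil\log_2|\Xcal|\rceil)\rfloor$ we obtain the lower bound in (b). The upper bound in (b) is Theorem~\ref{th:upper}.

For (c), $\Gamma_*=0$ means that $G_c=0$ for all $c\in\Ccal_0$. Every other $G_c$ has negative mean, so $\rho_*>0$. We have $k\alpha=\E\sum_uG_{c_u}(X_u)$, and~\eqref{eq:max} gives $k\alpha\le M\ln2/\rho_*$. This settles the case $\rho_*=\infty$.

Otherwise there is a rule $c$ for which $G=G_c$ is not constant and $\E e^{\rho_*G}=1$. By strict convexity, $v=\E[Ge^{\rho_*G}]>0$. Call a group of $\ell$ tasks \emph{good} if its values of $G$ sum to at least $\ell v$. By Cram\'er's theorem, a group is good with probability $e^{-(1+o(1))\ell\rho_*v}$ as $\ell\to\infty$. Fix $\eta>0$ and put $b=\lceil(1+\eta)\ell\rho_*v/\ln2\rceil$. For large fixed $\ell$, a block of $2^b-1$ groups contains a good group with probability at least $1-\eta$.

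Store $\lfloor M/b\rfloor$ such blocks, which takes $O(M)$ bits. For each block, use $b$ bits of the model to name a good group or to report that there is none. The named groups receive $c$, and all other tasks receive $c_0$. Then $k\alpha\ge\lfloor M/b\rfloor(1-\eta)\ell v$. Taking $\eta$ small and $\ell$ large proves (c).
\end{proof}

\section{Proof of the Explicit Bounds}
\label{app:explicit}

\begin{proof}[Proof of Theorem~\ref{th:explicit}]
We first bound the features. Since $n\nbr{a_c}^2+n(n-1)\nbr{Ta_c}^2=\nbr{L_c}^2\le1$ and $\E a_c=0$, Cauchy--Schwarz gives $|Ta_c|\le\chi\nbr{a_c}\le\chi/\sqrt n$. So $|\tilde f_c-(n-1)Ta_c|\le\beta:=2+\chi\sqrt n$. By~\eqref{eq:normal}, $a_c$ is a conditional expectation of this function. Hence $|a_c|\le\beta$, $|\kappa_c|\le2\beta$ and $|L_c-L_0|\le2n\beta$.

For the first sum in~\eqref{eq:split} we use the maximal form of Bernstein's inequality \citep[Chapter~2]{BLM13}. Consider $K$ sums of independent centered terms bounded by $B$, each sum having variance at most $v$. Their expected maximum is at most $\sqrt{2v\ln K}+\frac B3\ln K$. All $d_c$ vanish here, so the first sum is at most $\Gamma\sqrt{2Mk\ln2}+\frac23n\beta M\ln2$.

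For $\Rcal$ we use Lemma~\ref{lem:glue}. Fix $\vec\theta$, $u$ and $x$, and write $\epsilon_t=\sqrt{\Lambda_{u,t}(x)}-1\ge-1$ and $\Pi=\prod_t(1+\epsilon_t)$. Let $\epsilon_+$ and $\epsilon_-$ be the sums of the positive and negative parts of the $\epsilon_t$. Then $\Pi\ge(1+\epsilon_+)(1-\epsilon_-)$. Together with $\Pi^2\ge2\Pi-1$ this gives
\[
-\Delta_u(x)=1+2\sum_t\epsilon_t+\sum_t\epsilon_t^2-\Pi^2
\le2\epsilon_+\epsilon_-+\sum_t\epsilon_t^2\le\Big(\frac n2+1\Big)\sum_t\epsilon_t^2 .
\]
Each $\Lambda_{u,t}(x)$ is a ratio of a posterior to a prior probability, and so is their product. All of them have mean one over $\omega$. Thus $\Delta_u(x)$ has mean zero, and
\[
\E_\omega|\Delta_u(x)|\le(n+2)\sum_t\E_\omega\epsilon_t^2 .
\]
The sum $\sum_xP_{\theta_u}(x)(\sqrt{\Lambda_{u,t}(x)}-1)^2$ is a squared Hellinger distance, so it is at most the divergence of the posterior law of $X_{u,t}$ from $P_{\theta_u}$. Given $\vec\theta$ the prior is a product measure. These divergences therefore sum over $u$ and $t$ to at most $\ln(1/\Pr[\omega\mid\vec\theta\,])$, whose mean is at most $N\ln2$. We conclude that $|\Rcal|\le2\beta(n+2)npW\ln2$. The two error terms add up to at most $(\frac23+6)\beta n^2pW\ln2\le5\beta n^2pW$, which proves the upper bound.

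For the lower bound, place $g=k/M$ tasks in each cell. Run~\eqref{eq:update} with independent uniform signs and the feature $sa_{c^*}$, where $s=1/(\Gamma\sqrt g)$. Keep each cell modulo $2\pi$ on a grid of $\lceil2\pi\sqrt n\rceil$ points, which takes at most $4+\frac12\log_2n$ bits. In each round, add a public uniform dither of one grid step to the increment of the cell before rounding it, and subtract the dithers at the end. The $n$ rounding errors are symmetric, independent of each other and of the increments, and have total variance at most $1/12$.

The model stores for cell $i$ a random sign $S_i$ with mean $\sin w_i$. Task $u$ receives the rule $S_{h(u)}\xi(u)c^*$. Modulo $2\pi$ we have $w_{h(u)}=\xi(u)sL_{c^*}(X_u)+J$, where the interference $J$ is symmetric, is independent of task $u$ and of $\xi(u)$, and has $\E J^2\le13/12$. The gain is therefore $\E[f_{c^*}\sin(sL_{c^*})]\,\E\cos J$. Here $\E\cos J\ge1-\frac12\E J^2\ge11/24$. Since $|\sin x-x|\le x^2$, we also have
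\[
\E[f_{c^*}\sin(sL_{c^*})]\ge s\Gamma^2-s^2\Gamma^2=\frac\Gamma{\sqrt g}-\frac1g\ge0 . \qedhere
\]
\end{proof}

\section{Margins}
\label{app:margin}

\begin{proof}[Proof of Corollary~\ref{cor:margin}]
Represent a type with input distribution $D$ and labeling $f$ by the vector $v=(D(z)f(z))_z$, so that $f_c=\langle v,c\rangle$. For a fixed embedding $\phi$, the minimax theorem gives
\[
\max_{\nbr w\le1}\min_zf(z)\langle w,\phi(z)\rangle=\min_D\Big\|\sum_zD(z)f(z)\phi(z)\Big\| .
\]
Hence $\gamma^2=\max_K\min_vv^\top Kv$, where $K$ ranges over positive semidefinite matrices with unit diagonal. A second application of the minimax theorem gives
\[
\gamma^2=\min_A\max_K\mathrm{tr}(AK),
\]
where $A$ ranges over the convex hull of the matrices $vv^\top$. Each such $A$ is a finite mixture. Splitting the weight of each $v$ equally between $v$ and $-v$ shows that $A=\E[vv^\top]$ for a realizable problem.

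For any realizable problem, $\sigma^2=\max_cc^\top Ac$ with $A=\E[vv^\top]$. For positive semidefinite $A$, this maximum lies between $\frac2\pi\max_K\mathrm{tr}(AK)$ and $\max_K\mathrm{tr}(AK)$ \citep{Nes98}. So every realizable problem has $\sigma^2\ge2\gamma^2/\pi$, and some realizable problem has $\sigma^2\le\gamma^2$. If $n\ge2/\gamma^2$, then $1/n\le\sigma^2$, and~\eqref{eq:sigma} gives $\sigma/\sqrt2\le\Gamma\le\sigma$. Both claims follow.
\end{proof}

\end{document}
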